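\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3cm,right=3cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{^{\intercal}}

\title{Survival selection in mediator processes -- Only Aalen and Cox terms leave the local path coefficients unchanged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediators in a survival trial can only be studied in those who are still alive. Dynamic path analysis relies on the fact that, with additive hazards and linear structural equations, conditioning on survival changes nothing but the intercepts of the mediator regressions. We ask which other models have this property, and answer the question for mediators that follow a smooth, non-degenerate, time-homogeneous diffusion in any dimension. No functional form is assumed for the drift, the noise or the risk score. Survival changes only the intercept of the drift, whatever the baseline hazard, if and only if the risk score is a sum of linear and exponential terms with matching dynamics, which we describe completely. Linear terms have Ornstein--Uhlenbeck noise, while exponential terms have a noise variance inversely proportional to the relative risk. Hence the additive model shares the property with the Cox model, and with nothing but sums of the two. If the hazard is to be non-negative everywhere, only the Cox terms remain. For one mediator a single baseline hazard already forces the conclusion, and an example shows that this fails for two. We also show for one mediator that the property extends to regressions between separate visits in the additive case only.
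\end{abstract}

\section{Introduction}

Repeated measurements of a biomarker offer a way to learn how a treatment affects survival. They are, however, available only for a shrinking and increasingly selected group of patients. Since survival is a common effect of the treatment and the biomarker, a regression fitted to the survivors may reflect this selection as much as the mechanism of interest.

Dynamic path analysis \citep{fosen} combines linear regressions for the mediators with Aalen's additive hazard model. \citet{stroh} showed that this combination is protected against selection. If the mediators satisfy linear structural equations with independent errors, then the regression of each measurement on the past has the same slopes among the survivors at any later time, and only the intercept moves (their Proposition 1). They contrasted this with the Cox model, where selection creates associations between independent risk factors. \citet{aalen20} extended the argument and used it to obtain separable direct and indirect effects. \citet{picc} use the same factorisation of the survival probability to identify effects conditional on survival. Related work concerns collapsibility \citep{mv}, the loss of balance under the Cox model \citep{acr}, and the selection that effect heterogeneity causes in the additive model \citep{post}.

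These results start from a given model and examine what survival does to it. They leave open the question `Which models are protected?'. If protection meant that independent baseline covariates stay independent, the answer would be immediate, since the survival probability would have to factorise. But a regression can be preserved without independent errors. For example, a gamma distributed relative risk is only rescaled by survival \citep{vaupel}, so its logarithm is only shifted. The question therefore concerns the hazard and the mediator dynamics together.

In this paper we answer it for mediators that are diffusion processes, as in \citet{wm} and \citet{ag}. The regression on the past is then the drift. We show that there are exactly two kinds of building blocks. One is the continuous-time version of the model of Strohmaier and co-authors. The other is a Cox model in which the relative risk follows a square-root diffusion.

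That these models work can be read off from the transform formula for affine diffusions \citep{dk,fm}. Our contribution is that there are no others. The closest characterisations we know come from other fields. \citet{dk} assume that the logarithm of a bond price, the analogue of a survival probability, is affine in the given state variables, and they impose a non-degeneracy condition on its coefficients. We assume neither. The alternative between linear and exponential functions also appears in the theorem of Dynkin and \citet{ferguson} on exponential families that are location families, and in the classification of affine variance functions by \citet{letac}. If the possible changes of intercept were known to fill an open set, our problem would reduce to essentially the equation solved by Letac. The main difficulty is that a single baseline hazard steers all the intercepts at once, so that they could be confined to a curved set of lower dimension. To handle this we generate new invariances of that set from old ones, an idea from geometric control theory \citep{jk} that has also been used for term structure models \citep{ft}.

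Section \ref{sec:model} introduces the model and the property under study. Section \ref{sec:main} gives the classification, first for one mediator and then in general, and relates it to direct and indirect effects. Section \ref{sec:limits} treats two natural variations of the question, and Section \ref{sec:disc} contains a discussion. The proof of the classification is given in the appendix.

\section{Mediator processes among survivors}\label{sec:model}

\subsection{The model}
Let $Z$ collect the treatment and the baseline covariates. It may take values in any set $\mathcal Z$. The mediators form a process $X(t)\in\R^d$ with
\begin{align}\label{sde}
\dd X(t)=\mu(Z,X(t))\,\dd t+\sigma(Z,X(t))\,\dd W(t),
\end{align}
where $W$ is a Brownian motion. We write $a=\sigma\sigma\tr$ and $L=\sum_i\mu_i\partial_i+\frac12\sum_{i,j}a_{ij}\partial_i\partial_j$. The survival time $T$ has hazard
\begin{align}\label{haz}
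\alpha(t)=\alpha_0(t,Z)+\lambda(t)\,h(Z,X(t)).
\end{align}
We call $h$ the \emph{risk score} and $\lambda$ the \emph{baseline}. Throughout, a baseline is a non-negative step function. A linear $h$ gives an additive model with a time-varying coefficient, and an exponential $h$ with $\alpha_0=0$ gives the Cox model. For the solution of \eqref{sde}, run without regard to death, put
\begin{align*}
u(s,t;z,x)=E\Big[\exp\Big(-\int_s^t\lambda(r)h(z,X(r))\,\dd r\Big)\,\Big|\,Z=z,\ X(s)=x\Big].
\end{align*}
Apart from a factor that is free of $x$, this is the probability of surviving from $s$ to $t$. We make two standing assumptions for every $z$.
\begin{itemize}
\item[(A1)] The functions $\mu$, $\sigma$ and $h$ are $C^\infty$ in $x$, the matrix $a$ is positive definite, and the solution of \eqref{sde} does not explode from any starting point.
\item[(A2)] For every baseline and every $t$, the function $u$ is bounded for $s\in[0,t]$ and $x$ in a compact set.
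\end{itemize}
Assumption (A2) is automatic if $h$ is bounded below. We do not insist on such a bound, because the usual additive model with Gaussian mediators violates it. In that case conditioning on $T>t$ is understood, as is customary, as weighting by $\exp(-\int_0^t\alpha)$ and normalising.

\subsection{Selection stability}
By the Feynman--Kac formula on balls and parabolic regularity \citep{friedman}, $u$ is positive, and it is smooth in $(s,x)$ on each closed time interval in whose interior $\lambda$ is constant. Moreover, $f=\log u$ solves
\begin{align}\label{pde}
-\partial_s f=Lf+\tfrac12\nabla f\tr a\nabla f-\lambda(s)h,\qquad f=0\ \text{ at }s=t.
\end{align}
Given $Z$ and $X(0)$, conditioning on $T>t$ is a change of measure whose density process is proportional to $\exp(-\int_0^s\lambda h)\,u(s,t;Z,X(s))$. By Girsanov's theorem the survivors again follow a diffusion, with the same noise and with drift $\mu+c$, where
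\begin{align}\label{shift}
c(s,t;z,x)=a(z,x)\nabla\log u(s,t;z,x).
\end{align}
This is Doob's transform, see for example \citet{mm}. Informally,
\begin{align*}
E[\dd X(s)\mid \text{past},\,T>t]=\{\mu(Z,X(s))+c(s,t;Z,X(s))\}\,\dd s .
\end{align*}
We say that the model is \emph{stable at} $\lambda$ if, for all $s\le t$, the shift $c(s,t;z,x)$ does not depend on $(z,x)$. Survival then changes the intercept of the local regression and leaves its dependence on the treatment, the covariates and the mediators as it was. This is the continuous-time form of the conclusion of Proposition 1 in \citet{stroh}. The baseline is unspecified in both Aalen's and Cox's model, so we call $(\mu,a,h)$ \emph{selection-stable} if it is stable at every baseline.

\section{Selection-stable models}\label{sec:main}

\subsection{A single mediator acts as in Aalen's or as in Cox's model}\label{sec:one}
We first spell out the case $d=1$ of Theorem \ref{main} below. Suppose that $h$ depends on $x$. If the model is stable at one constant baseline $\lambda>0$, then it has one of the following two forms, and both are selection-stable.

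In the \emph{additive case},
\begin{align}\label{caseA}
h=\beta_0(z)+\beta_1(z)x,\qquad \mu=b(z)+Kx,\qquad a=\beta/\beta_1(z),
\end{align}
with constants $K$ and $\beta\ne0$. The mediator is an Ornstein--Uhlenbeck process. A treatment--mediator interaction is allowed only if the noise variance compensates for it.

In the \emph{Cox case}, with the relative risk $y=\exp\{\gamma x+g(z)\}$,
\begin{align}\label{caseC}
h=\beta_0(z)+\beta y,\qquad \mu=\frac1\gamma\Big\{K+\frac{\nu(z)-1/2}{y}\Big\},\qquad a=\frac1{\gamma^2y},
\end{align}
with constants $K$, $\gamma\neq0$ and $\beta\ne0$. The process $Y(t)=y(Z,X(t))$ then has drift $\nu(Z)+KY$ and variance rate $Y$. Assumption (A1) says that $Y$ does not reach zero, which means $\nu(z)\ge1/2$ \citep{feller}. Assumption (A2) means $\beta>0$, since for $\beta<0$ the solution of \eqref{ric} below blows up when $\lambda$ is large. Treatment may act on the mediator through $\nu$, and it may enter the exponent through $g$.

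The reason behind the second case is simple. By \eqref{shift}, the shift is the noise variance times the slope of the log survival probability. In the additive case neither factor depends on $x$. In the Cox case the slope grows with the relative risk, and the variance falls at exactly the same rate.

\subsection{Several mediators}
Let $\varepsilon_i$ denote the $i$th coordinate vector. We say that the model has \emph{Aalen--Cox form} if the following holds after an invertible linear change of the mediators that does not depend on $z$. The coordinates split as
\[
x=(x_1,\dots,x_m,x_N,w)\in\R^m\times\R^n\times\R^{d-m-n},
\]
where any block may be empty. There are offsets $g_i(z,w)\in\R$ and $g_N(z,w)\in\R^n$, smooth in $w$, and symmetric positive definite $n\times n$ matrices $R(z)$, such that the vector $y=(y_1,\dots,y_m,y_N)\in\R^{m+n}$ given by
\begin{align}\label{ys}
y_i=\exp\{x_i+g_i(z,w)\}\quad(i\le m),\qquad y_N=R(z)x_N+g_N(z,w)
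\end{align}
satisfies
\begin{align}\label{form}
h=\beta_0(z)+\beta\tr y,\qquad a\nabla y_i=\varepsilon_i\quad(i\le m+n),\qquad Ly=\nu(z)+K\tr y .
\end{align}
Here the vector $\beta$ and the matrix $K$ do not depend on $z$.

The first condition in \eqref{form} makes the risk score a sum of Cox terms and additive terms. The second says that $\log y_i$ has noise variance $1/y_i$ for $i\le m$, that $y_N$ has noise covariance $R(z)$, and that the noises of $y_1,\dots,y_m,y_N$ and $w$ are mutually uncorrelated. The third says that the $y$'s influence one another linearly. Independent copies of \eqref{caseA} and \eqref{caseC} give examples for every $m$ and $n$.

\begin{thm}\label{main}
Under (A1) and (A2) the following are equivalent.
\begin{itemize}
\item[(i)] The model is selection-stable.
\item[(ii)] There are two levels $0\le\theta_0<\theta_1$ such that the model is stable at every baseline with values in $\{\theta_0,\theta_1\}$.
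\item[(iii)] The model has Aalen--Cox form.
\end{itemize}
For $d=1$ they are also equivalent to stability at a single constant baseline $\lambda>0$.

Under (iii), the $w$-components of the shift vanish. The other components $c(s,t)\in\R^{m+n}$ solve, on the whole of $[0,t]$,
\begin{align}\label{ric}
-\partial_s c=Kc+\tfrac12(c_1^2,\dots,c_m^2,0,\dots,0)\tr-\lambda(s)\beta,\qquad c(t,t)=0,
\end{align}
and
\begin{align}\label{logu}
\log u=c(s,t)\tr y+\int_s^t\big\{\nu(z)\tr c(r,t)+\tfrac12c_N(r,t)\tr R(z)c_N(r,t)-\lambda(r)\beta_0(z)\big\}\dd r .
\end{align}
\end{thm}

The block $w$ consists of mediators whose drift is not affected by selection at all. It is absent if every non-zero linear combination of the mediators is shifted for some baseline and some $s<t$.

The theorem has a perhaps unexpected consequence. If the hazard \eqref{haz} is non-negative for all $x$ at a time when $\lambda>0$, then $h$ is bounded below in $x$. By \eqref{ys} and \eqref{form} this forces $\beta_N=0$ and $\beta_i\ge0$ for $i\le m$, so that
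\begin{align*}
h=\beta_0(z)+\sum_{i=1}^m\beta_i\exp\{x_i+g_i(z,w)\}.
\end{align*}
Thus, in a selection-stable model with a proper hazard, diffusion mediators act on survival through competing Cox risks and in no other way.

\subsection{Relation to direct and indirect effects}
Consider a model of Aalen--Cox form with a binary treatment $Z$ that is independent of $X(0)$, and suppose that the offsets and $R$ do not depend on $z$. Then \eqref{logu} is a function of $x$ plus a function of $z$. Hence $X(0)$ and $Z$ remain independent among the survivors, also when Cox terms are present. Provided that $u(0,t;z,X(0))$ is integrable, the difference in cumulative marginal hazard between the arms is the sum of
\begin{align*}
\text{Direct effect:}\quad&\int_0^t\big[\alpha_0(s,1)-\alpha_0(s,0)+\lambda(s)\{\beta_0(1)-\beta_0(0)\}\big]\dd s,\\
\text{Indirect effect:}\quad&-\{\nu(1)-\nu(0)\}\tr\int_0^tc(s,t)\,\dd s .
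\end{align*}
If the model is structural, these are the effects of changing treatment only in \eqref{haz} and only in \eqref{sde}, as in \citet{aalen20}. Neither depends on the distribution of $X(0)$. The indirect effect is still a product of two coefficients, and the second is the accumulated change of intercept, with its sign reversed.

\section{Two variations of the question}\label{sec:limits}

\subsection{Regressions between visits single out the additive case}
Stability concerns the local regression. One may ask in addition that the regression of $X(t)$ on an earlier measurement should differ only by an intercept from what it would be without selection.

\begin{prop}\label{lag}
Let $\lambda>0$ be constant and $s<t$. The difference
\[
E[X(t)\mid Z=z,X(s)=x,T>t]-E[X(t)\mid Z=z,X(s)=x]
\]
is free of $(z,x)$ in the additive case \eqref{caseA}. In the Cox case \eqref{caseC} it depends on $x$ for every $z$.
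\end{prop}

\begin{proof}
In the additive case the difference is $\int_s^t\exp\{K(t-r)\}c(r,t)\dd r$.

In the Cox case put $\tau=t-s$ and $\theta=\lambda\beta$. Let $\varphi_0,\varphi_1$ solve $2\ddot\varphi=2K\dot\varphi+\theta\varphi$, with $(\varphi,\dot\varphi)$ equal to $(1,0)$ and $(0,\frac12)$ at zero, respectively. For $\rho\ge0$ and $\varphi=\varphi_0+\rho\varphi_1$, the transform formula for the square-root diffusion \citep{fm} reads
\[
E\Big[\exp\Big(-\rho Y(t)-\theta\int_s^tY\Big)\,\Big|\,Y(s)=y\Big]=\varphi(\tau)^{-2\nu}\exp\{-2y\dot\varphi(\tau)/\varphi(\tau)\}.
\]
Divide by the value at $\rho=0$ and use $2(\dot\varphi_1\varphi_0-\varphi_1\dot\varphi_0)=\exp(K\tau)$. Among the survivors, $Y(t)$ is then seen to be $\varphi_1/\varphi_0$ times a standard gamma variable of shape $2\nu+M$. Here $M$ is Poisson with mean $\eta_\theta y$, where $\eta_\theta=\exp(K\tau)/(\varphi_0\varphi_1)$.

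So the mean of $\log Y(t)$ is a constant plus $\Psi(\eta_\theta y)$, where $\Psi(v)$ is the mean of the digamma function at $2\nu+M$ when $M$ has mean $v$. The function $\Psi$ is continuous at $0$, and $\Psi(v)-\log v\to0$ as $v\to\infty$. Therefore $\Psi(\eta_\theta y)-\Psi(\eta_0y)$ tends to $0$ as $y\to0$ and to $\log(\eta_\theta/\eta_0)$ as $y\to\infty$. Finally, $2\exp(-K\tau)\dot\varphi$ has derivative $\theta\exp(-K\tau)\varphi$, so $\varphi_0$ and $\varphi_1$ strictly exceed their positive values for $\theta=0$. Hence $\eta_\theta<\eta_0$, and the two limits differ.
\end{proof}

\subsection{One baseline is not enough for two mediators}\label{sec:example}
The two levels in Theorem \ref{main}(ii) cannot be reduced to one when $d=2$. Omit $Z$, and put
\[
r=\exp(x_1+x_2),\qquad y_i=\exp(x_i)+r,\qquad G=\begin{pmatrix}y_1&r\\ r&y_2\end{pmatrix}.
\]
The matrix $G$ is positive definite and is the Jacobian of $y$. Let $a=G^{-1}$, so that $a\nabla y_i=\varepsilon_i$. Let $h=y_1+y_2$, and choose the unique $\mu$ for which
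\[
Ly_1=1-y_1-r,\qquad Ly_2=1+y_2+r .
\]
The function $\phi=\sum_i(y_i-\log y_i)$ tends to infinity with $|x|$ and satisfies $L\phi\le3+y_2\le4\phi$. So there is no explosion, and (A1) and (A2) hold.

Take $\lambda=1$ and $\tau=t-s$, and let
\[
\dot c_1=-1-c_1+\tfrac12c_1^2,\qquad \dot c_2=-1+c_2+\tfrac12c_2^2,\qquad c(0)=0 .
\]
Both solutions are bounded and non-positive. Inserting $f=c_1y_1+c_2y_2+\int_0^\tau(c_1+c_2)$ into \eqref{pde} leaves only the term $rD$, where $D=c_1c_2-c_1+c_2$. But $\dot D=\frac12(c_1+c_2)D$ and $D(0)=0$, so $D=0$. Since $\exp f$ is bounded, It\^o's formula gives $u=\exp f$. The shift is therefore $c(\tau)$, and the model is stable at $\lambda=1$.

The shifts trace an arc of the hyperbola $D=0$, so they span $\R^2$. In an Aalen--Cox form the block $w$ would thus be absent, and $h$ would be a constant plus at most two exponentials. This is impossible, because
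\[
h=\exp(x_1)+\exp(x_2)+2\exp(x_1+x_2).
\]
The extra term escapes detection because the shifts lie on a quadric. The main work in the appendix is to show that a second baseline level rules out every such coincidence.

\section{Discussion}\label{sec:disc}
The protection against survival selection found by \citet{stroh} is usually attributed to additivity. For the local dynamics of a mediator process, we have shown that it comes from a match between the risk score and the noise, and that there are exactly two such matches. This does not contradict what is known about the Cox model. Two independent factors in the exponent do become dependent among the survivors. What is preserved in \eqref{caseC} is the way in which the drift of the mediator depends on the past.

The two cases are not equally convenient. By Proposition \ref{lag}, the additive case is the one that remains exact when a mediator is seen only at separate visits. On the other hand, only the Cox case gives a hazard that is non-negative for every value of a diffusion mediator.

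The necessity part of Theorem \ref{main} also has a practical side. With one mediator, an additive hazard and a linear drift do not give stability if the noise variance depends on the level of the mediator. Nor do they if the variance differs between the arms while the hazard coefficient does not. The noise is unchanged by conditioning on survival, so these conditions can be examined in the survivors themselves.

We have assumed that the mediators have continuous paths and non-degenerate noise, and that $\mu$, $a$ and $h$ do not depend on time. We make no claim about mediators with jumps or reflecting boundaries, for which an additive hazard can be non-negative and further cases may exist.

\appendix
\section*{APPENDIX: Classification of selection-stable models}

\section{The algebraic setting}

\subsection{Varieties and tangent fields}\label{app:var}
Let $U$ be a finite-dimensional real vector space, and write $\partial_b$ for the derivative in the direction $b$. A \emph{variety} $V\subset U$ is the common zero set of a family of real polynomials. It is \emph{irreducible} if a product of polynomials vanishes on $V$ only when one of the factors does. Every variety is a finite union of irreducible components, and it has finitely many connected components \citep{whitney}.

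A polynomial vector field $F$ is \emph{tangent} to $V$ if $\partial_Ff$ vanishes on $V$ for every polynomial $f$ that does. Tangent fields form a vector space. Tangency depends only on the values of $F$ on $V$, and it is preserved by affine bijections that map $V$ onto itself. If a tangent field is a Laurent polynomial in a real parameter, then each coefficient is tangent.

A field is tangent exactly when its integral curves from $V$ stay in $V$. Indeed, these curves are analytic, and for a tangent field all derivatives of $f$ along the curve vanish at the starting point. The converse follows by differentiation. In particular, the constant tangent fields form the subspace
\[
H(V)=\{b\in U: V+\R b=V\}.
\]
The same argument shows that solutions of $\dot c=F(c)+\eta(\tau)$ from $V$ stay in $V$ when $F$ is tangent and $\eta$ is analytic with values in $H(V)$.

\subsection{A family of products}\label{app:prod}
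Let $J$ be a non-empty set. For $p=(j,x)\in J\times U$ let $G_p$ be an inner product on $U$, smooth in $x$, and assume that
\[
S_p(b,c,k)=\partial_kG_p(b,c)
\]
is symmetric in $b,c,k\in U$. Define a commutative product on $U$ by
\[
G_p(b\circ_pc,k)=S_p(b,c,k)\qquad\text{for all }k\in U.
\]
Multiplication by a fixed element is self-adjoint for $G_p$. Let $K_p:U\to U$ be arbitrary linear maps, and put
\[
q_p(c)=K_pc+\tfrac12\,c\circ_pc .
\]
We call a variety $V\subset U$ \emph{admissible} if
\begin{itemize}
\item[(a)] $V$ contains $0$ and spans $U$;
\item[(b)] the fields $q_p$ all coincide on $V$ and are tangent to $V$;
\item[(c)] $V$ is the only variety $V_0$ with $0\in V_0\subset V$ to which the $q_p$ and all elements of $H(V)$ are tangent.
\end{itemize}
By (a), no non-zero affine function vanishes on $V$.

\begin{prop}\label{alg}
If $V$ is admissible, then there are linear coordinates $c=(c_1,\dots,c_m,c_N)$ on $U$ with the following properties.
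\begin{itemize}
\item[(P1)] For every $p$, $\ b\circ_pc=(b_1c_1,\dots,b_mc_m,0)$.
\item[(P2)] No non-zero polynomial $\nu(c)+\sum_{i\le m}\rho_ic_i^2+\kappa(c_N)$, with $\nu$ a linear form and $\kappa$ a quadratic form, vanishes on $V$.
\end{itemize}
\end{prop}

\section*{Proofs}
We first deduce the theorem from Proposition \ref{alg} and then prove the proposition.

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (i) implies (ii).

\medskip\noindent\emph{(ii) implies (iii).} Let $\Omega\subset\R^d$ be the set of all shifts $c(s,t)$ produced by baselines with values in $\{\theta_0,\theta_1\}$. It contains $0$. Let $U$ be its linear span and $V\subset U$ the smallest variety containing it. For functions of $(z,x)$, write $f\equiv\tilde f$ if $f-\tilde f$ depends on $z$ only.

Choose a basis of $U$ in $\Omega$ and take linear combinations of the corresponding functions $\log u$. This gives functions $y_c(z,x)$, linear in $c\in U$, with $a\nabla y_c=c$. Any function $f$ with $a\nabla f=c$ satisfies $f\equiv y_c$. For $b,c\in U$ put
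\[
G(b,c)=b\tr a^{-1}c=\partial_by_c=\nabla y_b\tr a\nabla y_c .
\]
Then $\partial_kG(b,c)=\partial_k\partial_by_c$ is symmetric in $b,c,k\in U$. Let $w$ denote the component of $x$ in a fixed complement of $U$. We are in the setting of Section \ref{app:prod}, with $j=(z,w)$ and $p=(z,x)$. Define $K_p$ by $G_p(K_pc,k)=\partial_kLy_c(p)$ for $k\in U$.

Now let the time $\tau=t-s$ run backwards from the horizon. Since $\mu$, $a$ and $h$ do not depend on time, we can prolong any baseline into the past at either level $\theta\in\{\theta_0,\theta_1\}$. So every point of $\Omega$ starts a smooth curve $c(\tau)$ in $\Omega$ along which, by \eqref{pde},
\[
y_{\dot c}\equiv Ly_c+\tfrac12G(c,c)-\theta h .
\]
Taking $c=0$ and $\theta=\theta_1$ shows that $h\equiv y_\beta$ for some $\beta\in U$. Applying $\partial_k$, $k\in U$, then gives
\begin{align}\label{control}
\dot c=q_p(c)-\theta\beta\qquad\text{for every }p .
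\end{align}
Hence the $q_p$ have a common value $q(c)$ on $\Omega$, and
\begin{align}\label{star}
Ly_c+\tfrac12G(c,c)\equiv y_{q(c)} .
\end{align}
Both statements are families of polynomial identities in $c$, so they extend to $V$.

If a polynomial vanishes on $\Omega$, so does its derivative along \eqref{control}, for both values of $\theta$. Therefore $q_p$ and $\beta$ are tangent to $V$. A variety $V_0$ as in (c) contains every solution of \eqref{control} that starts at $0$ and switches between the two levels. So it contains $\Omega$ and equals $V$. Thus $V$ is admissible.

If $d=1$ and only one level $\theta>0$ is available, \eqref{control} and \eqref{star} hold as before. Then $\Omega$ is either $\{0\}$ or a non-degenerate interval. So $V=U=H(V)$, and $V$ is again admissible.

Take the coordinates of Proposition \ref{alg} on $U$, and write $\circ$ for the common product. The differences of the $K_p$ vanish on $V$, so $K_p=K$ for all $p$. By the definitions of $\circ$ and $K$, the functions $G(b,c)-y_{b\circ c}$ and $Ly_c-y_{Kc}$ have zero derivative along $U$. Hence
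\begin{align}\label{rem}
G(b,c)=y_{b\circ c}+R_{z,w}(b,c),\qquad Ly_c=y_{Kc}+\nu_{z,w}(c),
\end{align}
with symmetric bilinear forms $R_{z,w}$ and linear forms $\nu_{z,w}$. If $i\le m$ and $\varepsilon_i\circ k=0$, then
\[
R_{z,w}(\varepsilon_i,k)=G(\varepsilon_i,k)=G(\varepsilon_i\circ\varepsilon_i,k)=G(\varepsilon_i,\varepsilon_i\circ k)=0 .
\]
So $\nu_{z,w}(c)+\frac12R_{z,w}(c,c)$ is a polynomial of the kind in (P2). By \eqref{star} its values on $V$ do not depend on $w$. By (P2), neither do $\nu_{z,w}$ and $R_{z,w}$.

For $i\le m$ put $y_i=y_{\varepsilon_i}+R_z(\varepsilon_i,\varepsilon_i)=G(\varepsilon_i,\varepsilon_i)>0$. For the remaining basis vectors of $U$ put $y_i=y_{\varepsilon_i}$, and let $R(z)$ be the corresponding block of $R_z$. It equals the same block of $G$ and is therefore positive definite. By \eqref{rem}, the Jacobian of $y$ with respect to $(x_1,\dots,x_m,x_N)$ is
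\[
\Gamma(y)=\operatorname{diag}(y_1,\dots,y_m,R(z)).
\]
Integration gives \eqref{ys}. The conditions \eqref{form} follow from $h\equiv y_\beta$, from $a\nabla y_c=c$ and from \eqref{rem}.

\medskip\noindent\emph{(iii) implies (i).} This is the usual verification for affine diffusions. Fix $z$, $\lambda$ and $t$, and solve \eqref{ric} backwards from $t$ for as long as possible. Let $f(s,x)$ be the right-hand side of \eqref{logu}. Since $\nabla y_i\tr a\nabla y_j=\Gamma(y)_{ij}$, it solves \eqref{pde}. Start from $X(s)=x$ and put $Y=y(z,X)$. Then
\[
M(r)=\exp\Big\{f(r,X(r))-f(s,x)-\int_s^r\lambda h\Big\},\qquad s\le r\le t,
\]
is the stochastic exponential of a local martingale with variance rate $c\tr\Gamma(Y)c$. Let $\zeta_k$ be the first time at which $|Y|\ge k$. By Novikov's criterion, $M(t\wedge\zeta_k)$ is the density of a probability measure $Q_k$.

Under $Q_k$ and up to $\zeta_k$, the process $Y$ has drift $\nu+K\tr Y+\Gamma(Y)c$ and covariance rate $\Gamma(Y)$. Both grow at most linearly, so Gronwall's inequality bounds $E_{Q_k}|Y(t\wedge\zeta_k)|^2$ uniformly in $k$. Hence
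\[
E[M(t);\zeta_k>t]=Q_k(\zeta_k>t)\to1 .
\]
By (A1) and monotone convergence $E[M(t)]=1$, which is \eqref{logu}.

The solution of \eqref{ric} cannot blow up in $[0,t]$. Indeed, $c(s,t)\tr\{y(z,x)-y(z,\tilde x)\}$ is a difference of two values of $\log u$ and so stays bounded, and the vectors $y(z,x)-y(z,\tilde x)$ span $\R^{m+n}$. Finally, \eqref{logu} and \eqref{form} give $a\nabla\log u=\sum_ic_i(s,t)\varepsilon_i$, which is free of $(z,x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{alg}]
We say that the product of $b$ and $c$ is \emph{constant}, and write it $b\circ c$, if $b\circ_pc$ does not depend on $p$. An \emph{idempotent} is a vector $e$ with $e\circ_pe=e$ for all $p$. We need two lemmas.

\begin{lem}\label{assoc}
\begin{itemize}
\item[(1)] If $b\circ c$ and $c\circ k$ are constant, then $(b\circ c)\circ_pk=b\circ_p(c\circ k)$ for all $p$.
\item[(2)] Let $A\subset U$ be a subspace in which all products are constant and belong to $A$. Then $A$ has a basis $(e_i)$ with $e_i\circ e_j=0$ for $i\ne j$ and $e_i\circ e_i\in\{0,e_i\}$.
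\item[(3)] There are only finitely many idempotents.
\end{itemize}
\end{lem}
\begin{proof}
(1) Differentiating $G(b\circ c,k)=S(b,c,k)$ in a direction $l$ gives $G_p((b\circ c)\circ_pk,l)=\partial_lS_p(b,c,k)$. In the same way, $G_p(b\circ_p(c\circ k),l)=\partial_lS_p(c,k,b)$. The right-hand sides are equal.

(2) By (1), the multiplications by elements of $A$ commute on $A$. They are self-adjoint, so they have a basis of common eigenvectors $e_i$. For $i\ne j$, the product $e_i\circ e_j$ is a multiple of both $e_i$ and $e_j$, hence zero. It remains to rescale each $e_i$.

(3) The idempotents form a variety, so it suffices to show that each of them is isolated. Suppose that $e$ and $e+\delta_n$ are idempotents, with $0\neq\delta_n\to0$ and $\delta_n/|\delta_n|\to\delta\neq0$. From $2e\circ_p\delta_n+\delta_n\circ_p\delta_n=\delta_n$ we get $e\circ_p\delta=\delta/2$ for all $p$. By (1),
\[
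\delta/2=(e\circ e)\circ\delta=e\circ(e\circ\delta)=\delta/4,
\]
a contradiction.
\end{proof}

\begin{lem}\label{descent}
Let $V$ be admissible.
\begin{itemize}
\item[(1)] $V$ is irreducible.
\item[(2)] Let $\Pi:U\to U'$ be a linear surjection such that $V'=\Pi V$ is a variety. Let $q'$ be a polynomial field on $U'$ such that, for some $p$, $\ \Pi q_p(c)-q'(\Pi c)\in H(V')$ for all $c\in U$. Then $q'$ is tangent to $V'$, and $V'$ satisfies (a) and (c) with respect to $q'$.
\end{itemize}
\end{lem}
\begin{proof}
(1) This is a standard argument. Let $V_0$ be an irreducible component containing $0$, and let $g$ be a polynomial that vanishes on the other components but not on $V_0$. Suppose that $F$ is tangent to $V$ and that $f$ vanishes on $V_0$. Then $\partial_F(fg)$ vanishes on $V$, so $g\,\partial_Ff$ vanishes on $V_0$, and so does $\partial_Ff$. Thus $F$ is tangent to $V_0$, and (c) gives $V_0=V$.

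(2) Property (a) is clear. If $f$ vanishes on $V'$, then $f(\Pi c)$ vanishes on $V$. So for $c\in V$ the derivative of $f$ at $\Pi c$ vanishes in the direction $\Pi q_p(c)$. It also vanishes along $H(V')$, and hence $q'$ is tangent.

Let $V_0'\subset V'$ be as in (c), and put $V_0=V\cap\Pi^{-1}V_0'$. This variety contains $0$, and it is invariant under $H(V)$ because $\Pi H(V)\subset H(V')$. An integral curve of $q_p$ from $V_0$ stays in $V$, and its image solves $\dot c=q'(c)+\eta(\tau)$ with $\eta$ analytic in $H(V')\subset H(V_0')$. By Section \ref{app:var} the curve stays in $V_0$. Hence $V_0=V$ and $V_0'=V'$.
\end{proof}

We use induction on $\dim U$, the case $U=0$ being trivial. Let $U\neq0$. Then $H=H(V)$ is non-zero, since otherwise $V_0=\{0\}$ would contradict (c).

\medskip\noindent\emph{Step 1: a special element of $H$.} Let $b\in H$. The fields $q_p(c+rb)$, $r\in\R$, are tangent to $V$ and independent of $p$ on $V$. The same holds for the coefficient of $r$,
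\[
A_b(c)=K_pb+b\circ_pc .
\]
Taking $c=0$ shows that $K_pb$ does not depend on $p$, and we write it $Kb$. Since $V$ spans $U$, the product $b\circ c$ is then constant for all $c\in U$. For $b'\in H$ the field $A_b(c+b')-A_b(c)=b\circ b'$ is tangent, so $b\circ b'\in H$.

By Lemma \ref{assoc}(2) there is a non-zero $e\in H$ with $e\circ e=0$ or $e\circ e=e$. The map $Pc=e\circ c$ is self-adjoint for every $G_p$, and $P^2c=(e\circ e)\circ c$ by Lemma \ref{assoc}(1). So $P=0$ in the first case, and $P$ is an orthogonal projection for every $G_p$ in the second.

\medskip\noindent\emph{Step 2: the case $e\circ e=0$.} Here $S(e,\cdot,\cdot)=0$. So $G$ does not vary along $e$, and $G(e,\cdot)$ does not depend on $x$. Also $A_e=Ke$ is a constant field, so $Ke\in H$.

Let $U'$ be a complement of $\R e$ and $\Pi$ the projection onto $U'$ along $e$. Then $V'=\Pi V=V\cap U'$ is a variety. For $p\in J\times U'$ define, on $U'$,
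\[
G'_p(b,c)=G_p(b,c)-\frac{G_p(e,b)G_p(e,c)}{G_p(e,e)},\qquad K_p'=\Pi K_p .
\]
This is an inner product with the same derivatives as $G$. Since $b\circ_pc$ is $G_p$-orthogonal to $e$, the new product is $\Pi(b\circ_pc)$. The new fields are thus $q'_p=\Pi q_p$ on $U'$, and they coincide on $V'$. Moreover, $\Pi q_p(c)-q'_p(\Pi c)$ is a multiple of $\Pi Ke\in H(V')$. By Lemma \ref{descent}(2), $V'$ is admissible. The induction hypothesis gives coordinates $(c_1,\dots,c_m,c_{N'})$ on $U'$.

Regard $c_1,\dots,c_m$ as functions on $U$ through $\Pi$. Let $\varepsilon_i(p)$ be the unique vector that is $G_p$-orthogonal to $e$ and projects onto the $i$th basis vector of $U'$. Then
\[
b\circ_pc=\sum_{i\le m}b_ic_i\,\varepsilon_i(p).
\]
For two points $p,\tilde p$ write $\varepsilon_i(p)-\varepsilon_i(\tilde p)=\rho_ie$. The $e$-component of $q_p-q_{\tilde p}$ is a linear form plus $\frac12\sum\rho_ic_i^2$, and it vanishes on $V'$. By (P2) for $V'$ all $\rho_i$ are zero. So $\varepsilon_i(p)=\varepsilon_i$ for $p\in J\times U'$, and hence for all $p$. This proves (P1), with the basis $\varepsilon_1,\dots,\varepsilon_m$ and with $e$ added to the block $N'$.

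Let $f$ be a polynomial as in (P2) that vanishes on $V$. Then $\partial_ef$ is affine and vanishes on $V$, so it is zero. Thus $f$ is a function of $\Pi c$, and as such it has the form in (P2) and vanishes on $V'$. Hence $f=0$.

\medskip\noindent\emph{Step 3: the case $e\circ e=e$; a scaling symmetry.} Put $B=PU$, $\Pi=I-P$ and $U'=\Pi U$. For $b\in B$ and $c\in U'$, Lemma \ref{assoc}(1) gives
\[
b\circ_pc=(b\circ e)\circ_pc=b\circ_p(e\circ c)=0 .
\]
So $S(b,c,\cdot)=0$. It follows that $B$ and $U'$ are closed under every $\circ_p$, and that the restriction of $G$ to $U'$ does not vary along $B$.

Let $\ell=PKe$, and describe a point $c\in U$ by the pair
\[
v=Pc+\ell\in B,\qquad c'=\Pi c\in U'.
\]
In these coordinates $A_e=(v,\Pi Ke)$, with integral curves $(\exp(\tau)v,\ c'+\tau\Pi Ke)$. The functions $\tau$ and $\exp\tau$ are algebraically independent. Hence a polynomial that vanishes along such a curve vanishes at $(rv,c'+s\Pi Ke)$ for all real $r$ and $s$. In particular,
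\begin{align}\label{scale}
(v,c')\in V\quad\Longrightarrow\quad(rv,c')\in V\ \text{ for all }r\in\R ,
\end{align}
and $V'=\Pi V=\{c':(0,c')\in V\}$ is a variety.

Let $C_p$ and $K'_p$ be the restrictions of $\Pi K_p$ to $B$ and to $U'$. The two components of $q_p$ are
\begin{align}
Pq_p&=PK_p(v-\ell+c')+\tfrac12(v-\ell)\circ_p(v-\ell),\notag\\
\Pi q_p&=C_p(v-\ell)+q'_p(c'),\qquad\text{where }q'_p(c')=K'_pc'+\tfrac12c'\circ_pc' .\label{proj}
\end{align}
By \eqref{scale}, for $r\neq0$ the field $\big(r^{-1}Pq_p(rv,c'),\ \Pi q_p(rv,c')\big)$ is tangent to $V$ and independent of $p$ on $V$. So is twice its coefficient of $r$,
\[
F_p(v,c')=(v\circ_pv,\ 2C_pv).
\]
The $v$-components of the points of $V$ span $B$, so $C_p=C$ does not depend on $p$.

\medskip\noindent\emph{Step 4: $B$ has a basis of idempotents.} Fix $(v,c')\in V$. The integral curve of $F_p$ from this point stays in $V$, so it is the same for all $p$. Expand its first component as $\sum_{n\ge1}\tau^{n-1}v^{(n)}$, with $v^{(1)}=v$. Then
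\[
n\,v^{(n+1)}=\sum_{i+j=n+1}v^{(i)}\circ_pv^{(j)}\qquad\text{for all }p .
\]
Suppose that $v^{(i)}\circ_pv^{(j)}=v^{(i+j)}$ for all $p$ whenever $i+j\le n$. For $i+j=n+1$ and $i\ge2$, Lemma \ref{assoc}(1) gives
\[
v^{(i)}\circ_pv^{(j)}=(v^{(i-1)}\circ v)\circ_pv^{(j)}=v^{(i-1)}\circ_pv^{(j+1)} .
\]
So the $n$ terms of the sum are equal, and each equals $v^{(n+1)}$. By induction, Lemma \ref{assoc}(2) applies to the span of the $v^{(n)}$.

No non-zero $b\in B$ has $b\circ b=0$, since $G(b,b)=G(e\circ b,b)=G(e,b\circ b)$. Hence $v$ lies in the span of a set of idempotents in $B$ whose mutual products vanish. By Lemma \ref{assoc}(3) there are finitely many such spans. As $V$ is irreducible, one of them contains the $v$-component of every point of $V$, and by (a) it is all of $B$. Thus $B$ has a basis $\varepsilon_1,\dots,\varepsilon_{m_1}$ of idempotents with $\varepsilon_i\circ\varepsilon_j=0$ for $i\ne j$.

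\medskip\noindent\emph{Step 5: removing $B$.} Write $v=\sum v_i\varepsilon_i$, and let $V^*$ consist of the points of $V$ at which the $v_i$ are distinct and non-zero. By irreducibility and (a), a polynomial that vanishes on $V^*$ vanishes on $V$. The integral curve of $F_p$ from $(v,c')\in V^*$ is
\[
v_i(\tau)=\frac{v_i}{1-\tau v_i},\qquad c'(\tau)=c'-2\sum_i\log(1-\tau v_i)\,C\varepsilon_i .
\]
Let $f$ be a polynomial that vanishes on $V$, and consider
\[
\Phi(\tau,s_1,\dots,s_{m_1})=f\Big(v(\tau),\ c'-2\sum_is_iC\varepsilon_i\Big).
\]
It is polynomial in $s$ and rational in $\tau$, and for small $\tau$ it vanishes at $s_i=\log(1-\tau v_i)$. Continue this identity analytically around the distinct points $1/v_i$ of the complex plane. This changes the branches of the logarithms independently of one another. So $\Phi(\tau,\cdot)$ vanishes on a product of infinite sets, and $\Phi=0$ identically.

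Taking $\tau=0$ shows that $CB\subset H$. Taking $s=0$ shows that $(v(\tau),c')\in V$ for all real $\tau$ other than the poles. Apply \eqref{scale} with the factor $r(1-\tau v_i)/v_i$ and let $\tau\to1/v_i$. We obtain
\begin{align}\label{lines}
(r\varepsilon_i,c')\in V\qquad\text{for all }r\in\R,\ i\le m_1 ,
\end{align}
first for $c'\in\Pi V^*$ and hence for all $c'\in V'$.

Now restrict $G$ to $U'$ and $p$ to $J\times U'$. By \eqref{proj}, the fields $q'_p$ coincide on $V'$, and $\Pi q_p(c)-q'_p(\Pi c)\in CB\subset H(V')$. By Lemma \ref{descent}(2), $V'$ is admissible. Since $e\in B$ we have $\dim U'<\dim U$, and the induction hypothesis gives coordinates on $U'$. They serve for all $p$, because $G$ on $U'$ does not vary along $B$. Adding $\varepsilon_1,\dots,\varepsilon_{m_1}$ gives (P1).

A polynomial as in (P2) has the form $\sum_{i\le m_1}(\nu_ic_i+\rho_ic_i^2)+f'(c')$, with $f'$ of the same kind on $U'$. If it vanishes on $V$, then it vanishes on the lines \eqref{lines}, so all $\nu_i$ and $\rho_i$ are zero. Then $f'$ vanishes on $V'$, and so $f'=0$. This proves (P2) and completes the induction.
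\end{proof}

\end{document}
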